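# Extrapolation From Deterministic Radii: A Short Proof of the Convergence Rate of Multiscale $k$-NN

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale $k$-NN (MS-$k$-NN) fits a polynomial in the squared radius to several $k$-nearest neighbour estimators and returns its intercept. Okuno and Shimodaira (2020) state that the resulting classifier has excess risk $O(n^{-(1+\alpha)\beta/(2\beta+d)})$. We derive this rate from two short lemmas. The only probabilistic tool is a binomial tail bound, applied to a fixed number of deterministic balls.

The published statement needs one qualification. Its proof treats every ball around a query as lying inside the support, and we show that the statement is false, already on the unit square, if queries at the edge of the support are counted without further conditions. We prove the rate under exactly the original hypotheses for all queries outside a shrinking boundary layer. We also prove it for the whole excess risk whenever the properties used by the original proof hold, and we give a sharp bound for the layer.

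## 1 Introduction

In supervised classification, the $k$-nearest neighbour ($k$-NN) rule estimates the label probability of a query by averaging the labels of the $k$ closest observations. Its accuracy is measured by the rate at which the excess risk tends to zero. This rate depends on the dimension $d$, the margin exponent $\alpha$ and the Hölder exponent $\beta$.

Audibert and Tsybakov (2007) obtain the rate $n^{-(1+\alpha)\beta/(2\beta+d)}$ with local polynomials. Chaudhuri and Dasgupta (2014) analyse unweighted $k$-NN, whose bias in general does not improve beyond $\beta=2$. Samworth (2012) shows that negative weights can exploit higher smoothness. Okuno and Shimodaira (2020), hereafter OS, generate such weights by a least-squares extrapolation to radius zero. Their main result, Theorem 2, assigns the local polynomial rate to this MS-$k$-NN classifier.

**Current issue:** The only proof that we know is the original one. It compares MS-$k$-NN with population averages over balls of *random* radii, and therefore controls the radii, the regression weights and the label averages separately. This takes seven lemmas and a bias expansion, together with further lemmas of Chaudhuri and Dasgupta (2014). It also overlooks the boundary of the support.

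**Contribution of this paper:** We compare MS-$k$-NN with a single *deterministic* number. If $V$ values of $k$ are used, then one event concerning $6V$ binomial counts controls the radii, weights and averages together. No conditioning on order statistics, effective decision boundary or uniform deviation inequality is needed. The same comparison yields a counterexample to the unqualified statement. Table 1 summarizes the results.

**Table 1: Convergence rates of MS-$k$-NN**

| Setting | Queries counted | Rate |
|---|---|---|
| Hypotheses of OS | all outside a layer of width $O(n^{-1/(2\beta+d)})$ | $O(n^{-(1+\alpha)\beta/(2\beta+d)})$ |
| In addition, any case of Theorem 1(c) | all | $O(n^{-(1+\alpha)\beta/(2\beta+d)})$ |
| Example with $d=2$, $\alpha=1$, $\beta>3/2$ | all | $\asymp n^{-3/(2\beta+2)}$, which is slower |

Supplement A gives further related works and the origins of the ideas used.

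## 2 Preliminaries

Sections 2.1–2.3 fix the setting, the notation and the conditions.

### 2.1 Problem setting

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$. Write $\mu$ for the density of $X$, and put
$$\eta(x):=\mathbb E(Y\mid X=x),\qquad \Delta(x):=|\eta(x)-1/2|,\qquad g_*(x):=\mathbf 1(\eta(x)\ge 1/2).$$
A classifier $\hat g$ is built from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, which are also independent of $(X,Y)$. For a set $S\subset\mathcal X$ of queries, define
$$\mathcal E_S(\hat g):=2\,\mathbb E\big[\Delta(X)\,\mathbf 1\big(X\in S,\ \hat g(X)\ne g_*(X)\big)\big].$$
The excess risk $\mathcal E(\hat g):=\mathbb P(\hat g(X)\neq Y)-\mathbb P(g_*(X)\ne Y)$ equals $\mathcal E_{\mathcal X}(\hat g)$, as is seen by conditioning on $X$ and the sample.

### 2.2 Notation

$B(x,r)$ is the closed Euclidean ball in $\mathbb R^d$, and $\omega_d:=\operatorname{vol}B(0,1)$. The mean label in a ball is
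$$m_x(r):=\mathbb E(Y\mid X\in B(x,r)).$$
Given a query $x$, the pairs $(X_{(i)},Y_{(i)})$ list the sample by increasing distance from $x$. Ties have probability zero. As in OS, $\lfloor\beta\rfloor$ is the largest integer *strictly* below $\beta$.

Constants, including those in $O(\cdot)$ and $\asymp$, may depend on the distribution and on the fixed parameters. They never depend on $n$, on the query, or on a radius or tolerance.

### 2.3 Conditions

The first three conditions are those of OS.

**Definition 1 ($\alpha$-margin condition).** For some $\alpha\ge0$ and $L_\alpha$, we have $\mathbb P(\Delta(X)\le t)\le L_\alpha t^\alpha$ for all small $t>0$. After enlarging $L_\alpha$, this holds for all $t>0$.

**Definition 2 ($\beta$-Hölder condition).** A function $f$ is $\beta$-Hölder, $\beta>0$, if its derivatives up to order $\lfloor\beta\rfloor$ are continuous (hence bounded) on $\mathcal X$, and its Taylor polynomial $T_xf$ of that degree at $x$ satisfies $|f(y)-T_xf(y)|\le L_\beta\|y-x\|^\beta$ for all $x,y\in\mathcal X$.

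**Definition 3 (Strong density assumption).** $0<\mu_{\min}\le\mu\le\mu_{\max}<\infty$ on $\mathcal X$.

The last condition is used only for queries near the boundary.

**Definition 4 (Thick support).** $\mathcal X$ is *thick* if there are $\kappa\in(0,1]$ and $r_0>0$ such that, for all $x\in\mathcal X$ and $0\le r\le r'\le r_0$,
$$\operatorname{vol}\big(\mathcal X\cap (B(x,r')\setminus B(x,r))\big)\ \ge\ \kappa\,\omega_d\,(r'^d-r^d).\tag{1}$$

This holds if every point of $\mathcal X$ is the vertex of a cone of fixed size contained in $\mathcal X$. Convex bodies and closures of bounded Lipschitz domains are examples.

## 3 MS-$k$-NN classifier and its convergence rate

Section 3.1 recalls the classifier, and Section 3.2 reviews the published theorem.

### 3.1 MS-$k$-NN classifier

Fix $1=\ell_1<\dots<\ell_V$ and a degree $C$. For a query $x$, write $r_v:=\|X_{(k_v)}-x\|$, where

- **(C-1)** $k_1=k\asymp n^{2\beta/(2\beta+d)}$,
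- **(C-2)** $k_v:=\min\{i:\|X_{(i)}-x\|\ge\ell_vr_1\}$ for $v=2,\dots,V$.

With $\varphi_v:=k_v^{-1}\sum_{i\le k_v}Y_{(i)}$, the MS-$k$-NN estimator and classifier are
$$\hat\theta:=\mathop{\arg\min}_{\theta\in\mathbb R^{C+1}}\sum_{v=1}^V\Big(\varphi_v-\sum_{c=0}^C\theta_cr_v^{2c}\Big)^2,\qquad \hat\eta(x):=\hat\theta_0,\qquad \hat g(x):=\mathbf 1(\hat\eta(x)\ge1/2).$$
If some $k_v$ does not exist or the minimizer is not unique, $\hat\eta(x)$ may be given any value. We put
$$h:=(k/n)^{1/d}\asymp n^{-1/(2\beta+d)},\qquad \varepsilon:=k^{-1/2}\asymp h^\beta,$$
so that the target rate is $\varepsilon^{1+\alpha}$.

### 3.2 The published convergence rate

Consider the following hypotheses.

> **(H)** $\mu$ and $\eta\mu$ are $\beta$-Hölder, the strong density assumption and the $\alpha$-margin condition hold, $\lfloor\beta/2\rfloor\le C\le V-1$, and (C-1), (C-2) hold.

Theorem 2 of OS asserts that $\mathcal E(\hat g)=O(n^{-(1+\alpha)\beta/(2\beta+d)})$ under (H) with $C=\lfloor\beta/2\rfloor$. It has one further hypothesis, (C-3), which bounds the limiting regression weights. We shall see that (C-3) is automatic.

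The original proof uses two properties at *every* query. One is the shell bound (1), in Lemma 3 of OS. The other is the expansion in Theorem 1 of OS: uniformly in $x$ and in small $r>0$,
$$m_x(r)=P_x(r^2)+O(r^\beta),\qquad P_x\text{ a polynomial of degree}\le C,\quad P_x(0)=\eta(x).\tag{2}$$
Both are derived there by integrating over a full Euclidean ball, which requires $B(x,r)\subset\mathcal X$. Near $\partial\mathcal X$ they do not follow from (H).

## 4 Proposed proof

Section 4.1 defines the deterministic comparison value. Section 4.2 gives the convergence rate, and Section 4.3 shows that the boundary cannot be ignored.

### 4.1 Deterministic MS-$k$-NN

**Underlying idea:** A $k$-NN estimator is a ratio of two counts, and each count is monotone in the radius. Once $r_v$ is trapped between two nearby deterministic radii, both counts are trapped as well. The trapping of $r_v$ is itself a statement about the same counts.

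**Definition:** For $s\in\mathbb R^V$, let $A(s)$ be the matrix with entries $s_v^{2c}$, where $1\le v\le V$ and $0\le c\le C$. When it has full column rank, put
$$z(s):=A(s)\big(A(s)^\top A(s)\big)^{-1}e_0,\qquad e_0:=(1,0,\dots,0)^\top.$$
Rescaling all radii does not change the intercept. Hence, for any $\rho>0$,
$$\hat\eta(x)=\sum_vz_v(r_1/\rho,\dots,r_V/\rho)\,\varphi_v.\tag{3}$$

The Vandermonde matrix $A(\ell)$ has full column rank, because the $\ell_v^2$ are distinct and $C<V$. Thus $z$ is a rational function that is defined and Lipschitz near $\ell$. In particular $z(\ell)$ is a fixed finite vector, which is condition (C-3). The identity $A(\ell)^\top z(\ell)=e_0$ says that
$$\sum_vz_v(\ell)\,P(\ell_v^2\rho^2)=P(0)\qquad\text{for every polynomial $P$ of degree}\le C.\tag{4}$$

From now on, $\rho=\rho(x)$ is the smallest radius with $\mathbb P(X\in B(x,\rho))=k/n$. The *deterministic MS-$k$-NN* is
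$$\bar\eta(x):=\sum_vz_v(\ell)\,m_x(\ell_v\rho).$$

### 4.2 Convergence rate for MS-$k$-NN classifier

Define a radius of order $h$, and the set of *interior queries*, by
$$R_\kappa:=2\ell_V(\kappa\mu_{\min}\omega_d)^{-1/d}\,h,\qquad \mathcal I_n:=\{x: B(x,R_1)\subset\mathcal X\}.$$

**Theorem 1 (Convergence rate for MS-$k$-NN).** Assume (H).

**(a)** $\mathcal E_{\mathcal I_n}(\hat g)=O(n^{-(1+\alpha)\beta/(2\beta+d)})$.

**(b)** If $\mathcal X$ is thick, there is a constant $K$ such that
$$\mathcal E(\hat g)\le O(n^{-(1+\alpha)\beta/(2\beta+d)})+2Kh\;\mathbb P\big(X\notin\mathcal I_n,\ \Delta(X)\le Kh\big).$$

**(c)** If $\mathcal X$ is thick, then
$$\mathcal E(\hat g)=O(n^{-(1+\alpha)\beta/(2\beta+d)})$$
in each of the following cases: (i) the expansion (2) holds at every query; (ii) $\beta\le1$; (iii) $\eta$ does not take the value $1/2$ on $\partial\mathcal X$.

*Sketch of proof:* Lemma 1 shows that $\hat\eta-\bar\eta$ has Gaussian tails at scale $\varepsilon$. Lemma 2 shows that $\bar\eta-\eta=O(h^\beta)$ at interior queries. The margin condition converts these two bounds into the rate. The complete proof is in Supplement B.

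Part (a) is the theorem of OS for the queries at which its ball computations are valid. Case (i) of part (c) is its unrestricted conclusion, derived from the two properties listed in Section 3.2. So every distribution to which the original argument applies is covered. On the flat torus, where the same proof works and all queries are interior for large $n$, part (a) is the published statement without any qualification.

### 4.3 Necessity of the boundary term

**Theorem 2.** Let $\mathcal X=[0,1]^2$, $\mu\equiv1$ and $\eta(x)=\frac12+\frac14(x_1+x_2-\frac12)$. Let $\beta>3/2$, and choose any $V,C,\ell,k$ allowed by (H). Then (H) holds with $\alpha=1$, and
$$\mathcal E(\hat g)\asymp n^{-3/(2\beta+2)}.$$

*Sketch of proof:* A disc cut by an edge of the square has its centroid displaced by order $h$, and the extrapolation does not cancel this. Queries in a set of area $\asymp h^2$ are then misclassified, each at cost $\asymp h$. The complete proof is in Supplement C.

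The published bound for this example is $O(n^{-2\beta/(2\beta+2)})$, which is of smaller order. Hence the unqualified statement is false, and the boundary term in Theorem 1(b) is attained.

## 5 Conclusion and future works

The convergence rate of MS-$k$-NN follows from binomial tail bounds in $3V$ balls and one Taylor expansion. The concentration step uses no smoothness, so it also applies at the boundary, where it reveals an obstruction to the rate. It would be useful to find a radial extrapolation that removes the boundary bias without knowledge of the support.

---

# Supplementary Material

## A Related works

The estimator, the target rate, the expansion (2) and its cancellation by regression are due to OS. Lemma 2(a) below is a shortened form of their bias argument. Chaudhuri and Dasgupta (2014) work with balls of prescribed probability and bound the $k$-NN radius by a binomial tail. Bracketing a nearest neighbour estimator between fixed-radius quantities goes back to Moore and Yackel (1977) and Collomb (1980). Our Lemma 1 applies this device to the data-dependent $k_v$ and the regression weights together. The slicing in Supplement B.2 follows Lemma 3.1 of Audibert and Tsybakov (2007).

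Cao et al. (2021) prove a pointwise $L^2$ rate for a related fixed-radius estimator at an interior query. Demirkaya et al. (2018) cancel the leading bias by combining two subsampling scales. These theorems concern estimators other than MS-$k$-NN.

Boundary bias is a known obstacle for nearest neighbour methods. See Zhao and Lai (2020) for density estimation and Viel et al. (2025) for matching. Samworth (2012) avoids it by restricting the risk to a compact region and assuming smooth densities on an open neighbourhood of the decision boundary in that region.

## B Proof of Theorem 1

Section B.1 fixes the symbols. Section B.2 deduces the theorem from two lemmas, which are proved in Section B.3.

### B.1 Definitions of symbols

Call a query $x\in\mathcal X$ *$\kappa$-thick* if (1) holds at $x$ for $0\le r\le r'\le R_\kappa$. Interior queries are $1$-thick. If $\mathcal X$ is thick, then every query is $\kappa$-thick once $n$ is large.

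At a $\kappa$-thick query, the ball of radius $R_\kappa/(2\ell_V)$ has probability at least $h^d=k/n$. Also $h^d\le\mu_{\max}\omega_d\rho^d$. Therefore
$$\rho\asymp h,\qquad 2\ell_V\rho\le R_\kappa.\tag{5}$$

We quote one result, Bernstein's inequality (Boucheron et al., 2013, Chapter 2). For a binomial variable $Z$ and $y>0$,
$$\mathbb P(|Z-\mathbb EZ|\ge y)\le2\exp\Big(-\frac{y^2}{2\,\mathbb EZ+y}\Big).\tag{6}$$

### B.2 Main body of the proof

Let $S$ be a set of $\kappa$-thick queries on which $|\bar\eta-\eta|\le b$. If $\hat g(x)\ne g_*(x)$, then $|\hat\eta(x)-\eta(x)|\ge\Delta(x)$. For $x\in S$ with $\Delta(x)>2b$, this forces $|\hat\eta(x)-\bar\eta(x)|\ge\Delta(x)/2$. Lemma 1 therefore gives
$$\mathcal E_S(\hat g)\le4b\,\mathbb P(X\in S,\ \Delta(X)\le2b)+24V\,\mathbb E\big[\Delta(X)e^{-c_0k\Delta(X)^2/4}\big].$$
Split the expectation according to $(j-1)\varepsilon<\Delta(X)\le j\varepsilon$. By the margin condition it is at most $L_\alpha\varepsilon^{1+\alpha}\sum_{j\ge1}j^{1+\alpha}e^{-c_0(j-1)^2/4}$. Hence
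$$\mathcal E_S(\hat g)\le4b\,\mathbb P(X\in S,\ \Delta(X)\le2b)+O(\varepsilon^{1+\alpha}).\tag{7}$$
If $b=O(h^\beta)$, the margin condition makes the whole right side $O(\varepsilon^{1+\alpha})$.

By Lemma 2(a), we may take $b=O(h^\beta)$ with $S=\mathcal I_n$, which proves (a). In case (c)(i) or (c)(ii), Lemma 2(a) or 2(b) respectively allows $b=O(h^\beta)$ with $S=\mathcal X$. This proves these two cases, and also (b) for $\beta\le1$.

For $\beta>1$, Lemma 2(b) allows $S=\mathcal X\setminus\mathcal I_n$ and $b=Kh/2$ with a constant $K$. Adding (7) to (a) proves (b). In case (c)(iii), the continuous function $\Delta$ is bounded away from zero near the compact set $\partial\mathcal X$, so the probability in (b) is zero for large $n$. $\square$

### B.3 Lemmas

**Lemma 1 (Concentration).** There is $c_0>0$ such that, for every $\kappa$-thick query $x$ and every $t\in(0,1]$,
$$\mathbb P\big(|\hat\eta(x)-\bar\eta(x)|\ge t\big)\le12V\exp(-c_0kt^2).$$

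*Proof.* For $j\in\{0,1\}$, define the nondecreasing functions
$$N_j(s):=\frac1k\,\#\{i:\|X_i-x\|\le s\rho,\ Y_i\ge j\},\qquad M_j(s):=\mathbb EN_j(s).$$
Then $M_0(1)=1$ and $M_1(s)/M_0(s)=m_x(s\rho)$. By (1), (5) and the density bounds, there are constants $\lambda,\Lambda>0$ with
$$\lambda(s'-s)\le M_0(s')-M_0(s)\le\Lambda(s'-s)\qquad(1/2\le s\le s'\le2\ell_V).\tag{8}$$
The upper bound also holds for $M_1$, whose increments are at most those of $M_0$.

For $u\in(0,1/2]$, let $G$ be the event that
$$|N_j(s)-M_j(s)|<\lambda u/2\quad\text{for }j=0,1\text{ and all }s\in\bigcup_{v=1}^V\{\ell_v(1-u),\ \ell_v(1+u),\ \ell_v(1+2u)\}.$$
Each $kN_j(s)$ here is binomial with mean $O(k)$. So (6) gives $\mathbb P(G^c)\le12Ve^{-c_1ku^2}$ for a constant $c_1>0$. The rest of the argument is deterministic and takes place on $G$.

*Radii.* Put $s_v:=r_v/\rho$. By (8), $N_0(1-u)<1<N_0(1+u)$, so $1-u<s_1\le1+u$. Also by (8),
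$$N_0(\ell_v(1+2u))-N_0(\ell_v(1+u))>\lambda\ell_vu-\lambda u\ge0.$$
Thus some sample point has its distance from $x$ in $[\ell_vr_1,\ \ell_v(1+2u)\rho]$. By (C-2), every $k_v$ exists and
$$\ell_v(1-u)\le s_v\le\ell_v(1+2u).\tag{9}$$

*Averages.* By (9), $N_j(s_v)$ lies between $N_j(\ell_v(1-u))$ and $N_j(\ell_v(1+2u))$. Both of these equal $M_j(\ell_v)+O(u)$. Since $N_0(s_v)\ge1$ and $M_1(\ell_v)/M_0(\ell_v)\in[0,1]$,
$$\varphi_v=\frac{N_1(s_v)}{N_0(s_v)}=m_x(\ell_v\rho)+O(u).$$

*Weights.* The function $z$ is defined and Lipschitz near $\ell$. So (9) gives $z(s_1,\dots,s_V)=z(\ell)+O(u)$ for all $u\le u_0$, where $u_0\in(0,1/2]$ is a constant.

By (3), it follows that $|\hat\eta(x)-\bar\eta(x)|<Lu$ on $G$ for $u\le u_0$, with a constant $L$ that we may take to be at least $1/u_0$. Choose $u=t/L$ and $c_0=c_1/L^2$. $\square$

**Lemma 2 (Bias).** Let $x$ be a $\kappa$-thick query.

**(a)** If $x\in\mathcal I_n$, or if (2) holds at every query, then $\bar\eta(x)-\eta(x)=O(h^\beta)$.

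**(b)** In any case, $\bar\eta(x)-\eta(x)=O(h^{\min(\beta,1)})$.

*Proof.* (a) If (2) holds at the radii $\ell_v\rho$, then (4) and (5) give
$$\bar\eta(x)-\eta(x)=\sum_vz_v(\ell)\big\{m_x(\ell_v\rho)-P_x(\ell_v^2\rho^2)\big\}=O(h^\beta).$$
For $x\in\mathcal I_n$ these balls lie in $\mathcal X$, by (5) with $\kappa=1$. It remains to prove (2) when $B(x,r)\subset\mathcal X$.

Let $f_0(r)$ and $f_1(r)$ be the Lebesgue averages of $\mu$ and $\eta\mu$ over $B(x,r)$, so that $m_x=f_1/f_0$. Taylor terms of odd degree average to zero by symmetry. Hence
$$f_j(r)=p_j(r^2)+O(r^\beta)\qquad(j=0,1),$$
where $p_0,p_1$ are polynomials with bounded coefficients, $p_0(0)=\mu(x)\ge\mu_{\min}$ and $p_1(0)=\eta(x)\mu(x)$.

Let $P_x$ be the power series of $p_1/p_0$ truncated at degree $C$. Then $P_x(0)=\eta(x)$. Its coefficients are polynomials in $1/\mu(x)$ and the coefficients of $p_0,p_1$, so they are bounded. The polynomial $p_1-P_xp_0$ has no term of degree $\le C$. Since $2C+2\ge\beta$ and $r\le\operatorname{diam}\mathcal X$,
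$$f_1(r)-P_x(r^2)f_0(r)=O(r^{2C+2})+O(r^\beta)=O(r^\beta).$$
Dividing by $f_0(r)\ge\mu_{\min}$ gives (2).

(b) By Definition 2, the increments of $\mu$ and $\eta\mu$ between $x,y\in\mathcal X$ are $O(\|y-x\|^{\min(\beta,1)})$. The same holds for their ratio $\eta$, because $\mu\ge\mu_{\min}$. Thus $m_x(\ell_v\rho)=\eta(x)+O(h^{\min(\beta,1)})$ for each $v$. The claim follows since $\sum_vz_v(\ell)=1$ by (4). $\square$

## C Proof of Theorem 2

The functions $\mu$ and $\eta\mu$ are affine, and $\mathbb P(\Delta(X)\le t)\le8t$. So (H) holds with $\alpha=1$. The square is thick, with $\kappa=1/4$ and $r_0=1/2$. We must show that $\mathcal E(\hat g)\asymp h^3$.

**Upper bound.** The diagonal strip $\{\Delta\le Kh\}$ meets the layer $\mathcal X\setminus\mathcal I_n$ in a set of area $O(h^2)$. Theorem 1(b) gives $\mathcal E(\hat g)=O(h^{2\beta}+h^3)=O(h^3)$.

**Lower bound.** For $s>0$, let $H_s:=\{y\in\mathbb R^2:y_2\ge-s\}$, and let $\tau(s)$ be the radius for which $B(0,\tau(s))\cap H_s$ has area $1$. The function $\tau$ is continuous, with values in $[\pi^{-1/2},(2/\pi)^{1/2}]$. The centroid of $B(0,\ell_v\tau(s))\cap H_s$ has the form $(0,\gamma_v(s))$. Here $\gamma_v$ is continuous, positive when $s<\ell_v\tau(s)$, and zero otherwise. Put
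$$\psi(s):=\sum_vz_v(\ell)\gamma_v(s),$$
a function that does not depend on $n$.

Let $w$ be the largest index with $z_w(\ell)\neq0$, which exists because the weights sum to $1$. Set $\ell_0:=0$. The ratio $s/\tau(s)$ takes every positive value, so some $s_0$ satisfies $\ell_{w-1}<s_0/\tau(s_0)<\ell_w$. Then $\psi(s_0)=z_w(\ell)\gamma_w(s_0)\ne0$. By continuity there are a sign $\sigma\in\{\pm1\}$, a constant $\delta>0$ and a compact interval $J\subset(0,\infty)$ of length $|J|>0$ such that $\sigma\psi\ge3\delta$ on $J$.

Consider the set
$$T_n:=\big\{x:\ x_2/h\in J,\quad \delta h\le-\sigma(x_1+x_2-\tfrac12)\le2\delta h\big\}.$$
It has area $\delta|J|h^2$ and lies within distance $O(h)$ of $(\frac12,0)$. For large $n$ it is contained in $\mathcal X$, and the discs $B(x,\ell_v\rho)$ with $x\in T_n$ meet no edge other than the bottom one. Scaling by $h$ gives $\rho=h\tau(x_2/h)$. The average of the affine function $\eta$ over a set is its value at the centroid, so
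$$\bar\eta(x)=\eta(x)+\tfrac h4\,\psi(x_2/h).$$
Consequently, on $T_n$,
$$\sigma\big(\eta-\tfrac12\big)\le-\delta h/4,\qquad \sigma\big(\bar\eta-\tfrac12\big)\ge\delta h/4.$$

Thus $\hat g(x)\ne g_*(x)$ whenever $x\in T_n$ and $|\hat\eta(x)-\bar\eta(x)|<\delta h/4$. Since $kh^2\asymp h^{2-2\beta}\to\infty$, Lemma 1 shows that this inequality has probability at least $1/2$ for large $n$, uniformly on $T_n$. Therefore
$$\mathcal E(\hat g)\ \ge\ 2\cdot\frac{\delta h}4\cdot\frac12\cdot\delta|J|h^2\ =\ \frac{\delta^2|J|}{4}\,h^3.\qquad\square$$
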